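# A Communication Floor for Asynchronous Bayesian Learning over a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much communication the event trigger saves in the gossip-based Langevin algorithm of Bhar, Bai, George and Busart. One expects the triggering rate to fall in proportion to the ratio of the injected noise variance to the threshold. We show that it does not, because transmissions cause further transmissions. On large complete graphs, unless the fusion weight $\beta$ is the reciprocal of an integer, the long-run rate stays above a constant depending only on $\beta$, even when this ratio is exponentially small in the number of agents. On regular graphs of large degree with small $\beta$, we find the limiting rate in closed form. It exceeds $\beta/2$ in every dimension above one.

**Keywords:** Distributed Bayesian learning, Unadjusted Langevin algorithm, Gossip protocol, Event-triggered mechanism, Triggering rate

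## 1 Introduction

In distributed Bayesian learning, agents that hold separate datasets sample from their joint posterior by exchanging parameter values with their neighbors. Distributed versions of the unadjusted Langevin algorithm (ULA) do this at the cost of one exchange per update [1, 2]. To lower the cost, Bhar, Bai, George and Busart [3] combined pairwise gossip with an event trigger: an active agent transmits only if its sample has moved far enough from the last value it sent. They studied the sampling error, and in their simulations about 17% and 35% of the activations led to a message. They gave no theory for this fraction.

In this paper, we ask how small the fraction can be made by enlarging the threshold relative to the noise. Let $\sigma^2$ be the mean squared norm of one noise injection divided by the threshold. A random walk leaves the triggering ball after about $1/\sigma^2$ steps, which suggests a rate of about $\sigma^2$. We prove three results that contradict this prediction.

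1. On every connected graph, in dimension at least three, the rate is at least of order $\sigma$ as $\sigma\to0$.
2. On a large complete graph with $n$ agents and $1/\beta\notin\mathbb N$, the rate is at least $c(\beta)>0$ whenever $\sigma^2\ge e^{-c(\beta)n}$. This holds in every dimension and from every initial state.
3. In the limit of large degree and small $\beta$, the rate has an explicit formula. In dimension at least two, it lies between $\max\{\beta/2,\sigma^2\}$ and $\beta/2+\sigma^2$.

Work on event-triggered learning mainly bounds the error in terms of the threshold; see [4] for a recent example. For a synchronous event-triggered ULA, [5] also gives probabilistic guarantees against consecutive triggers. In event-triggered consensus, the usual results are lower bounds on inter-event times, which bound the rate from above [6, 7]. For noisy integrators that are reset at each event, the rate is exactly inversely proportional to the squared triggering radius [8, 9]. When the input is held between events, as it is here, [10] computes numerical bounds for a single control loop.

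The closest phenomenon to ours is the limit cycle of a deterministic scalar send-on-delta loop [11, 12], and the oscillation behind our floor is of that kind. We show that noise and random gossip create this oscillation and sustain it, even if the agents start in perfect agreement. To our knowledge, neither the floor nor the formula for the rate has appeared before.

Section 2 recalls the sampling problem. Section 3 describes the algorithm and defines its triggering rate. Section 4 contains the theorems, which are interpreted in Section 5 and evaluated in Section 6. Section 7 concludes, and the Appendix proves the supporting lemmas.

**Notation:** The Euclidean norm and inner product on $\mathbb R^d$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The graph $\mathcal G$ has $n\ge2$ agents, and $\mathcal N_i$ is the set of neighbors of agent $i$. We write $\mathcal N(\mu,\Sigma)$ for a Gaussian law, $\chi_d^2$ for a chi-squared variable with $d$ degrees of freedom, and $\omega$ for the uniform probability on the unit sphere. The conditional expectation given the history before tick $k$ is $\mathbb E_k$. Inside proofs, the positive constants $c,C$ may change from line to line.

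## 2 Preliminaries

### 2.1 Bayesian inference framework

Agent $i$ holds a dataset $X_i$, and the datasets are independent given the parameter $w\in\mathbb R^d$. The posterior is $p^*\propto e^{-E}$, where

$$E=\sum_{i=1}^nE_i,\qquad E_i(w)=-\log p(X_i\mid w)-\tfrac1n\log p(w).$$

### 2.2 Sampling method

The centralized ULA with step size $\alpha>0$ is $w(k+1)=w(k)-\alpha\nabla E(w(k))+\sqrt{2\alpha}\,v(k)$, with independent standard Gaussian vectors $v(k)$. We will use Anderson's inequality [13]: for a centered Gaussian vector $\zeta$, any $u$ and any $r>0$,

$$\mathbb P(\|u+\zeta\|\le r)\le\mathbb P(\|\zeta\|\le r).\tag{1}$$

## 3 Asynchronous Gossip with Event-triggering

### 3.1 Gossip protocol

At each tick $k$, a uniformly chosen agent picks a uniformly chosen neighbor, and these two agents are active. Agent $i$ is active with probability $p_i=\frac1n\big(1+\sum_{j\in\mathcal N_i}|\mathcal N_j|^{-1}\big)$. In the algorithm of [3], an active agent $i$ with partner $j$ performs

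$$w_i(k+1)=w_i(k)-\beta\big(\hat w_i(k)-\hat w_j(k)\big)-\frac{n\alpha}{2p_i}\nabla E_i(w_i(k))+\sqrt{2\alpha}\,v_i(k).\tag{2}$$

Here $\beta\in(0,1)$, and the $v_i(k)\sim\mathcal N(0,\frac{n^2}2I_d)$ are independent. The vector $\hat w_i$ is the last sample transmitted by agent $i$, and all its neighbors use this value. Inactive agents do not move.

### 3.2 Event-triggering mechanism

Before applying (2), an active agent transmits and sets $\hat w_i=w_i$ if $\|w_i-\hat w_i\|^2>\epsilon$. There are two activations per tick, so we define the *triggering rate* by

$$\rho_K=\frac1{2K}\,\mathbb E[\text{number of triggers in the first }K\text{ ticks}],\qquad\rho=\liminf_{K\to\infty}\rho_K.$$

In [3], the threshold at an agent's $\ell$-th activation is proportional to $\ell^{-\delta_e}$, with $\delta_e>0$. By (1), applied to the preceding noise injection, the agent is then silent with probability $O(\ell^{-\delta_ed/2})$. Hence $\rho=1$. If $\delta_ed>2$, the Borel–Cantelli lemma shows that only finitely many messages are ever saved. Lasting savings need a threshold that does not vanish, so from now on $\epsilon>0$ is constant and common to all agents.

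## 4 Results

Sections 4.1 and 4.2 give the normalization and the hypotheses. The three theorems follow in Sections 4.3–4.5.

### 4.1 Normalized dynamics

A sample does not change between activations, and $\hat w_i$ is used only when agent $i$ is active. We may therefore test the trigger just after each update. This leaves the samples unchanged and alters the trigger count by at most one per agent. We count triggers in this way below.

Put $x_i=w_i/\sqrt\epsilon$, $h_i=\hat w_i/\sqrt\epsilon$ and $e_i=x_i-h_i$. We call $h_i$ the *held value*. Then $\|e_i\|\le1$ before every tick, and an activation with partner $j$ reads

$$x_i^+=x_i+\beta(h_j-h_i)+g_i+\zeta_i,\qquad h_i^+=\begin{cases}x_i^+&\text{if }\|x_i^+-h_i\|>1,\\ h_i&\text{otherwise.}\end{cases}\tag{3}$$

The noise and the gradient term are

$$\zeta_i\sim\mathcal N\Big(0,\frac{\sigma^2}dI_d\Big),\qquad\sigma^2=\frac{dn^2\alpha}\epsilon,\qquad g_i=-\frac{n\alpha}{2p_i\sqrt\epsilon}\nabla E_i(w_i).$$

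### 4.2 Assumptions and Conditions

**Assumption 1.** The graph $\mathcal G$ is undirected and connected.

**Assumption 2.** There is $\mu_g<\infty$ with $\|\nabla E_i(w)\|^2\le\mu_g$ for all $i$ and $w$.

Both assumptions are made in [3]. We need no convexity, Lipschitz gradient or log-Sobolev inequality.

**Condition 1.** The threshold satisfies $\sqrt{\epsilon\mu_g}\le d/8$.

This keeps a local gradient from trapping a sample inside the triggering ball. It allows $\sigma$ to be arbitrarily small. Since $p_i\ge1/n$, it gives

$$\|g_i\|\le\frac{\sigma^2\sqrt{\epsilon\mu_g}}{2d}\le\frac{\sigma^2}{16}.\tag{4}$$

**Condition 2.** The number $1/\beta$ is not an integer. Equivalently,

$$\eta:=\frac1{20}\min_{m\in\mathbb N}|1-m\beta|>0.\tag{5}$$

Condition 2 is used only in Theorem 2. Note that $\eta\le1/40$.

### 4.3 Triggering rate on general graphs

The prediction $\rho\approx\sigma^2$ already fails on every fixed graph. A newly transmitted value carries noise of size $\sigma$, and the fusion term turns that noise into a drift that lasts until the next message.

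**Theorem 1.** *Let Assumptions 1–2 and Condition 1 hold, and let $d\ge3$. There is $c=c(\mathcal G,\beta,d)>0$ such that $\rho\ge c\min\{\sigma,1\}$ from every initial state.*

**Proof.** If $\sigma^2>\beta$, then (1) gives $\rho\ge\mathbb P(\chi_d^2>d/\beta)$. Assume therefore that $\sigma^2\le\beta$. Let $H$ be the maximum of $\|h_i-h_j\|$ over the edges. It is constant until the next trigger in the network. We claim that, from any state,

$$\mathbb E[\text{number of ticks until the next trigger}]\le C(1+1/H).\tag{6}$$

Suppose $H>1$, and let the edge $\{i,j\}$ attain it. With probability bounded below, this edge is active $\lceil3/\beta\rceil$ times in a row and the total noise of agent $i$ has a nonnegative component along $h_j-h_i$. Without a trigger, $x_i$ would then move by at least $3\cdot\frac{15}{16}>2$, which is impossible. Repeating over blocks of ticks gives (6).

Suppose $0<H\le1$. Let $f_i$ be the mean of $\beta(h_j-h_i)$ over the partner $j$, given that $i$ is active. By the maximum principle, the linear map $(h_i)\mapsto(f_i)$ vanishes only on constant vectors. Hence some agent $i$ has $\|f_i\|\ge cH$.

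For this agent, $z=e_i+2f_i/\|f_i\|$ satisfies $\|z\|\le3$ and $\langle z,f_i\rangle\ge\|f_i\|$. Let $q(z)=\min\{\|z\|^2,225\}$, evaluated before any reset of $h_i$. By (4) and Lemma 1 in the Appendix, an activation of $i$ increases $q(z)$ in expectation by at least

$$2\|f_i\|-\tfrac38\sigma^2+\tfrac34\sigma^2\ge2\|f_i\|.$$

Optional stopping bounds the mean waiting time by $225/(2p_i\|f_i\|)$. This proves (6).

Now let $\{i,j\}$ be active at tick $k$, and condition on the past, this pair and $\zeta_j$. Then $h_j^+$ is determined, and the new value of $H$ is at least $\|h_i^+-h_j^+\|$. Lemma 2 gives

$$\mathbb E\big[H(k+1)^{-1}\mathbf 1\{i\text{ triggers at tick }k\}\big]\le\frac C\sigma\,\mathbb P(i\text{ triggers at tick }k).$$

The first $K$ ticks are covered by the initial waiting time and the waiting times that follow the triggers in those ticks. The initial one has finite mean by (1). Thus (6) yields $K\le O(1)+CK\rho_K/\sigma$, and we let $K\to\infty$. ∎

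### 4.4 Communication floor

In a large network the lower bound no longer depends on $\sigma$. The proof shows that an agent that has left a cluster of nearly equal held values cannot return under the pull of that cluster alone.

**Theorem 2.** *Let $\beta$ satisfy Condition 2. There are $c>0$ and $n_0$, depending only on $\beta$, with the following property. On the complete graph with $n\ge n_0$ agents, under Assumption 2 and Condition 1, in every dimension and from every initial state,*

$$\rho\ge c\qquad\text{whenever}\qquad\sigma^2\ge e^{-cn}.$$

**Proof.** If $\sigma>1$, then (1) gives $\rho\ge\inf_d\mathbb P(\chi_d^2>d)$. This infimum is positive, since its terms are positive and tend to $1/2$. Assume from now on that $\sigma\le1$ and that $n$ is large. Define

$$V_k=\frac{\#\{(i,j):\|h_i(k)-h_j(k)\|>\eta\}}{n^2},\qquad S_k=\frac1n\sum_{t<k}V_t,\qquad\gamma=\frac{\sigma^2}{\beta^2\eta^2}.$$

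At most two held values change per tick, so $|V_{k+1}-V_k|\le4/n$.

Fix a set $\mathcal C$ of at least $3n/4$ agents. Let $nB_k$ be the number of its members that have triggered before tick $k$. Call agent $p$ an *outsider* at tick $k$ if $\|h_p(k)-h_j(0)\|>\eta$ for all $j\in\mathcal C$, and let $n\phi_k$ be the number of outsiders. Lemma 3 provides two facts.

**(a)** Put $K_0=1125/(\beta\eta)^2$. Every stopping time $\kappa\le\inf\{k:B_k\ge1/8\}$ satisfies

$$\mathbb E\Big[\frac1n\sum_{k<\kappa}(\phi_k+\gamma)\Big]\le K_0,\qquad\text{and hence}\qquad\mathbb E\kappa\le\frac{1125\,n}{\sigma^2}.\tag{7}$$

**(b)** For each $s>0$ there is $b(s)\in(0,1/8]$, depending only on $s$ and $\beta$, such that for every fixed integer $T$, with high probability,

$$S_k\ge s\ \Longrightarrow\ B_k\ge b(s)\qquad\text{for all }k\le Tn.\tag{8}$$

Here "with high probability" means with probability at least $1-e^{-c'n}$ for large $n$, uniformly in $d$, $\sigma$, the data, $\mathcal C$ and the initial state.

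If $V_0<1/4$, some held value $o$ has at least $3n/4$ held values within distance $\eta$. In Steps 1 and 2 we take $\mathcal C=\{j:\|h_j(0)-o\|\le\eta\}$. Lemma 4 then gives a decomposition $B_k=N_k+D_k$ into nonnegative adapted processes, with $0\le D_{k+1}-D_k\le2/n$, such that

$$N_k\le\phi_k\le V_k\quad\text{if }B_k\le\tfrac14,\qquad\qquad\mathbb E_k[D_{k+1}-D_k]\le\frac4nN_k(\phi_k+\gamma).\tag{9}$$

Choose, in this order,

$$b_0=b(1/9),\quad\theta=\min\Big\{\frac{b_0}4,\frac1{32(1+4K_0)}\Big\},\quad b_1=\min\{b_0,b(\theta^2/64)\},\quad T=2+\lceil1/b_1\rceil.$$

Also set $\sigma_0^2=\beta^2\eta^2b_1/(32T)$ and $k_1=\lceil\theta n/16\rceil$. The bound on the increments of $V_k$ gives

$$V_0\ge\theta/2\ \Longrightarrow\ S_{k_1}\ge\theta^2/64,\qquad\qquad V_0\ge\theta\ \Longrightarrow\ V_{k_1}\ge\theta/2.\tag{10}$$

*Step 1: from any state, the mean time to reach $\{V\ge\theta\}$ is at most $2250n/\sigma^2$.*

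Suppose $V_0<\theta$. Let $\kappa$ be the first time that $V_k\ge\theta$ or $B_k\ge1/8$. By (9), $N_k<\theta$ for $k<\kappa$. Then (7) and (9) give

$$\mathbb EB_\kappa=\mathbb EN_\kappa+\mathbb ED_\kappa\le\theta+\frac2n+4\theta K_0\le\frac1{16}.$$

By Markov's inequality, $V_\kappa\ge\theta$ with probability at least $1/2$. Otherwise we restart with a new set $\mathcal C$. Each attempt has conditional mean length at most $1125n/\sigma^2$, which proves the claim.

*Step 2: if $\sigma\le\sigma_0$ and $V_0\ge\theta/2$, then $\{V\ge\theta\}$ is reached within $Tn$ ticks with probability at least $1-e^{-c_1n}$, where $c_1=c_1(\beta)>0$.*

We may assume $V_0<\theta$. With high probability, (8) holds for both $s=1/9$ and $s=\theta^2/64$. By (9) and the Azuma–Hoeffding inequality, with high probability we also have

$$D_k\le\frac4n\sum_{t<k}N_t(\phi_t+\gamma)+\frac{b_1}8\qquad\text{for all }k\le Tn.$$

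We work on these events. Let $k^*$ be the first time that $S_k\ge1/9$ or $B_k\ge b_0$. For $k\le\min\{k^*,Tn\}$ we have $B_k\le1/4$ and $S_k\le1/8$. Since $N_t\le B_k$ for $t\le k$, and $4T\gamma\le b_1/8$, it follows that $D_k\le B_k/2+b_1/4$. Therefore

$$V_k\ge N_k\ge\frac{B_k}2-\frac{b_1}4\qquad\text{for }k\le\min\{k^*,Tn\}.\tag{11}$$

Suppose $k^*>Tn$. By (10) and (8), $B_k\ge b_1$ for $k\ge n$. Then (11) gives $S_{Tn}\ge(T-1)b_1/4>1/9$, a contradiction. So $k^*\le Tn$. By (8), $B_{k^*}\ge b_0$, and (11) gives $V_{k^*}\ge b_0/4\ge\theta$.

*Step 3: counting triggers.*

Suppose $e^{-c_1n}\le\sigma^2\le\sigma_0^2$. Let $t_0$ be the first time with $V\ge\theta$, and let $t_{m+1}$ be the first such time at or after $t_m+k_1$. By (10) and Steps 1–2, each round $[t_m,t_{m+1})$ has conditional mean length at most

$$k_1+Tn+e^{-c_1n}\,\frac{2250\,n}{\sigma^2}\le(T+2251)n.$$

By (10) and (8), with $\mathcal C$ the set of all agents, the first $k_1$ ticks of a round contain at least $b_1n/2$ triggers in conditional expectation.

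Let $M$ be the number of rounds that start before tick $K$. Summing over these rounds gives

$$K\le\mathbb Et_0+(T+2251)n\,\mathbb EM,\qquad2(K+k_1)\rho_{K+k_1}\ge\tfrac12b_1n\,\mathbb EM.$$

Hence $\rho\ge b_1/(4(T+2251))$.

Finally, suppose $\sigma_0<\sigma\le1$. End a round as soon as $n/8$ distinct agents have triggered in it. By (7), each round has conditional mean length at most $1125n/\sigma_0^2$. The same counting gives $\rho\ge\sigma_0^2/18000$. Take $c$ to be the smallest of $c_1$ and the three lower bounds on $\rho$. ∎

### 4.5 Exact triggering rate

The constant in Theorem 2 is not sharp. For small $\beta$ we can compute the floor, together with the whole transition from the rate $\sigma^2$ to it. The relevant parameter is

$$\nu=\frac{n^2\alpha}{\beta\epsilon}=\frac{\sigma^2}{d\beta}.$$

**Theorem 3.** *Fix $d\ge2$ and $\nu>0$. Consider a sequence of networks satisfying Assumptions 1–2, with $\Delta$-regular graphs, such that $\Delta\to\infty$, $\beta\to0$ and $\epsilon\mu_g\to0$ at arbitrary relative speeds. In each network, let all samples and held values start at one common point. Then*

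$$\lim_{T\to\infty}\ \lim\ \frac{\rho_{\lfloor nT/(2\beta)\rfloor}}\beta=R_d(\nu):=\Big(\frac1\nu\int_0^1s^{d-1}e^{-(1-s^2)/(4\nu)}\,ds\Big)^{-1},\tag{12}$$

*where the inner limit is along the sequence. Moreover,*

$$\max\{\tfrac12,d\nu\}<R_d(\nu)<\tfrac12+d\nu,\qquad R_2(\nu)=\frac1{2\,(1-e^{-1/(4\nu)})}.\tag{13}$$

**Proof.** Let $W$ be a standard Brownian motion in $\mathbb R^d$, and consider

$$dx=-h\,dt+\sqrt\nu\,dW,\qquad h\leftarrow x\ \text{ when }\|x-h\|=1,\qquad x(0)=h(0)=0.\tag{14}$$

Let $Q(T)$ count its triggers up to time $T$. By Lemma 5, the inner limit in (12) equals $\mathbb EQ(T)/T$.

The successive held values in (14) form a Markov chain $h\mapsto h+U$. Here $U$ is the point where $\sqrt\nu W(t)-th$ first meets the unit sphere, at a time $\tau$. Without drift, rotation invariance makes $U$ uniform and independent of $\tau$. Girsanov's theorem then gives the classical exit law (see [14])

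$$\mathbb P(U\in du\mid h)=\frac{e^{-\langle h,u\rangle/\nu}}{Z(h)}\,\omega(du),\qquad Z(h)=\int e^{-\langle h,u\rangle/\nu}\omega(du).\tag{15}$$

To find an invariant law, take independent $G\sim\mathcal N(0,\frac\nu2I_d)$ and $U\sim\omega$, and put $h=G-U/2$. The joint density of $(h,U)$ is proportional to $e^{-(\|h\|^2+\langle h,u\rangle)/\nu}$, so $U$ has conditional law (15). The next value $h+U=G+U/2$ has the same law as $h$. Therefore

$$\pi(dh)\propto e^{-\|h\|^2/\nu}Z(h)\,dh$$

is invariant.

Next we compute the mean of $\tau$. Optional stopping gives $\mathbb E[U\mid h]=-h\,\mathbb E[\tau\mid h]$. The divergence theorem gives

$$\int u\,e^{-\langle h,u\rangle/\nu}\omega(du)=-\frac h\nu\int_0^1s^{d-1}Z(sh)\,ds.$$

Hence, for $h\ne0$,

$$\mathbb E[\tau\mid h]=\frac1{\nu Z(h)}\int_0^1s^{d-1}Z(sh)\,ds.$$

Completing the square shows that $\int e^{-\|h\|^2/\nu}Z(sh)\,dh$ equals $e^{s^2/(4\nu)}$ times a constant independent of $s$. Integrating against $\pi$ thus yields $\mathbb E_\pi\tau=1/R_d(\nu)$.

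For $d\ge2$, the sum of two independent uniform unit vectors has a law equivalent to Lebesgue measure on the ball of radius 2. By (15), the same is true of the two-step increment of the chain from any point. An invariant set of positive measure therefore contains almost all of the ball of radius 2 around almost each of its points, so it has full measure. The chain is thus ergodic, and its law after two steps is absolutely continuous with respect to $\pi$. The ergodic theorem, applied to the inter-event times, gives $Q(T)/T\to R_d(\nu)$ almost surely.

To pass to expectations, put $e=x-h$. Since $dx=(e-x)dt+\sqrt\nu\,dW$ and $\|e\|\le1$, the second moment of $h(t)$ is bounded in $t$. Itô's formula gives

$$Q(T)+\|e(T)\|^2=\int_0^T\big(\nu d-2\langle e,h\rangle\big)\,dt+2\sqrt\nu\int_0^T\langle e,dW\rangle.$$

So $Q(T)/T$ is bounded in $L^2$ for $T\ge1$, and (12) follows.

It remains to prove (13). For $d=2$ the integral in (12) is elementary. Since $s^{d-1}\le s$, we get $R_d\ge R_2>1/2$. Bounding the exponential by 1 gives $R_d>d\nu$. Finally, differentiating $s^de^{-(1-s^2)/(4\nu)}$ gives

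$$1=\int_0^1\Big(d+\frac{s^2}{2\nu}\Big)s^{d-1}e^{-(1-s^2)/(4\nu)}\,ds<\frac{d\nu+1/2}{R_d(\nu)}.\qquad∎$$

## 5 Discussions

The proof of Theorem 3 explains the floor. In stationarity, two consecutive held values are $G-U/2$ and $G+U/2$. As the noise vanishes, $G$ shrinks but $U$ remains a unit vector, so each agent shuttles between two points on opposite sides of the consensus value. A larger threshold lengthens the trip. It also raises the speed by the same factor, because the fusion term uses the agent's own held value. The trip takes about $2/\beta$ activations.

This suggests a tuning rule in the regime of Theorem 3. At $\epsilon=2dn^2\alpha/\beta$, the rate is already within a factor of two of its floor. Beyond that point the threshold mostly adds disagreement. Indeed, $\mathbb E_\pi[\|h\|^2\tau]=-\mathbb E\langle h,U\rangle=1/2$, so the time average of $\|h\|^2$ in (14) is $R_d(\nu)/2$. In the original units, this exceeds $\epsilon/4$.

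In the limit equation (14), a small change of the trigger removes the floor. After each threshold crossing, suspend the test for one unit of time, which corresponds to $1/\beta$ activations, and then transmit again. The new held value has law $\mathcal N(0,\nu I_d)$ regardless of the past. For the following wait, Itô's formula gives $1\le(2\|h\|+d\nu)\,\mathbb E[\tau\mid h]$. By Jensen's inequality and the renewal theorem, the rate is then at most $4\sqrt{d\nu}+2d\nu$, which vanishes with $\nu$. We have not analyzed this rule on a finite network.

The results have the following limits.

- Theorem 2 does not cover $\beta=1/m$ with $m$ an integer, which includes the values $0.1$ and $0.5$ used in [3]. For such weights, $m$ fusion steps can carry an agent exactly back to the cluster. We do not know whether the floor survives. Theorems 1 and 3 have no arithmetic restriction.
- Theorem 3 takes the network limit before the long-time limit.
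- The hypothesis $d\ge2$ in Theorem 3 is necessary. For $d=1$ the chain stays on $\mathbb Z$, with invariant weights $e^{-h^2/\nu}\cosh(h/\nu)$. The mass at zero tends to $1/2$ as $\nu\to0$, and the mean wait there is $1/\nu$, so the rate is $O(\nu)$.

## 6 Numerical Examples

Table 1 evaluates (13) for $d=2$, the dimension of the Gaussian mixture example in [3]. The entries come from the formula, not from simulation. Moving from $\nu=0.1$ to $\nu=0.01$ multiplies the threshold by ten. The random-walk estimate predicts 90% fewer messages, whereas the limiting rate falls by about 8%.

| $\nu$ | 1 | 0.25 | 0.1 | 0.01 |
|---|---|---|---|---|
| Random-walk estimate $\sigma^2/\beta$ | 2.000 | 0.500 | 0.200 | 0.020 |
| Limiting rate $R_2(\nu)$ | 2.260 | 0.791 | 0.545 | 0.500 |

*Table 1. Triggering rates in units of $\beta$.*

The logistic regression example in [3] has ten features and a decaying threshold with $\delta_e=0.46$, so $\delta_ed>2$. By Section 3.2, an infinite run would almost surely skip only finitely many messages. The savings reported there are a finite-horizon effect.

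## 7 Conclusions and future work

We have shown that the threshold trigger in the gossip ULA saves far fewer messages than the size of the noise suggests. A decaying threshold saves a vanishing fraction of them. A constant threshold meets a floor set by the fusion weight, which equals $\beta/2$ in the limit of large degree and small $\beta$. It remains open whether Theorem 2 extends to the weights $\beta=1/m$ and to large graphs of bounded degree.

## References

[1] A. Parayil, H. Bai, J. George and P. Gurram. Decentralized Langevin dynamics for Bayesian learning. *NeurIPS*, 2020.

[2] M. Gürbüzbalaban, X. Gao, Y. Hu and L. Zhu. Decentralized stochastic gradient Langevin dynamics and Hamiltonian Monte Carlo. *J. Mach. Learn. Res.* 22, 2021.

[3] K. Bhar, H. Bai, J. George and C. Busart. Asynchronous Bayesian learning over a network. arXiv:2211.08603, 2022.

[4] Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang and G. Y. Li. Event-triggered gossip for distributed learning. arXiv:2602.19116, 2026.

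[5] K. Bhar, H. Bai, J. George and C. Busart. Distributed event-triggered unadjusted Langevin algorithm for Bayesian learning. *Automatica* 156, 2023.

[6] G. S. Seyboth, D. V. Dimarogonas and K. H. Johansson. Event-based broadcasting for multi-agent average consensus. *Automatica* 49, 2013.

[7] C. Nowzari, E. Garcia and J. Cortés. Event-triggered communication and control of networked systems for multi-agent consensus. *Automatica* 105, 2019.

[8] K. J. Åström and B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *IEEE CDC*, 2002.

[9] D. Meister, F. Aurzada, M. A. Lifshits and F. Allgöwer. Time- versus event-triggered consensus of a single-integrator multi-agent system. arXiv:2303.11097, 2023.

[10] G. Delimpaltadakis, L. Laurenti and M. Mazo Jr. Formal analysis of the sampling behaviour of stochastic event-triggered control. arXiv:2202.10178, 2022.

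[11] A. Cervin and K. J. Åström. On limit cycles in event-based control systems. *IEEE CDC*, 2007.

[12] M. Beschi, S. Dormido, J. Sánchez and A. Visioli. Characterization of symmetric send-on-delta PI controllers. *J. Process Control* 22, 2012.

[13] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

[14] J. Kent. Some probabilistic properties of Bessel functions. *Ann. Probab.* 6, 1978.

[15] P.-E. Jabin and Z. Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Invent. Math.* 214, 2018.

[16] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

## Appendix

**Lemma 1.** *Let $q(z)=\min\{\|z\|^2,225\}$ and $\zeta\sim\mathcal N(0,\frac sdI_d)$ with $0<s\le2$. For every $u$,*

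$$\mathbb E\,q(u+\zeta)\ge\min\{\|u\|^2+\tfrac34s,\ 50\}.$$

**Proof.** If $\|u\|>10$, then $q(u+\zeta)\ge100$ on the event $\langle u,\zeta\rangle\ge0$, which has probability $1/2$. If $\|u\|\le10$, then

$$\|u+\zeta\|^2-q(u+\zeta)\le(2\|\zeta\|^2-25)_+\le\|\zeta\|^4/25.$$

The right side has mean at most $3s^2/25\le s/4$, while $\mathbb E\|u+\zeta\|^2=\|u\|^2+s$. ∎

**Lemma 2.** *Let $d\ge3$, $0<s\le1$ and $e\sim\mathcal N(u,s^2I_d)$. For all $u$ and $y$,*

$$\mathbb E\big[\|e-y\|^{-1}\,\big|\,\|e\|>1\big]\le C_d/s.$$

**Proof.** It suffices to show that $\mathbb P(\|e-y\|<t\mid\|e\|>1)\le C(t/s)^2$ for $t\le s$, since the expectation is the integral of this probability against $t^{-2}dt$.

If $\|u\|\ge1$, the conditioning event has probability at least $1/2$. The bound on the Gaussian density then gives $C(t/s)^d$.

If $\|u\|<1$, condition on $\|e\|=r>1$. The direction of $e$ has a density with respect to $\omega$ proportional to $\exp(r\langle u,\cdot\rangle/s^2)$. Put $a=r\|u\|/s^2$. On a cap of radius $(1+a)^{-1/2}$ this density is within a constant factor of its maximum, so the maximum is at most $C(1+a)^{(d-1)/2}$. The directions with $\|e-y\|<t$ have $\omega$-measure at most $C(t/r)^{d-1}$. Since $(1+a)/r^2\le2/s^2$, the probability is at most $C(t/s)^{d-1}$. ∎

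**Lemma 3.** *In the setting of Theorem 2, with $\sigma\le1$ and $n\ge24$, statements (a) and (b) of its proof hold for every set $\mathcal C$ of at least $3n/4$ agents.*

**Proof.** Choose $P=\lceil n/3\rceil$ disjoint pairs in $\mathcal C$. A pair $(j,l)$ is *intact* until one of its members triggers. Put $v=\beta(h_l(0)-h_j(0))$, and let $\hat v=v/\|v\|$, with $\hat v=0$ if $v=0$. Define

$$z_k=(x_j(k)-h_j(0))-(x_l(k)-h_l(0))+2\hat v,$$

and freeze $z_k$ after the update that breaks the pair. While the pair is intact, $\|z_k\|\le4$ and $\langle z_k,v\rangle\ge0$.

Fix an intact pair, write $z=z_k$, and let $p\notin\{j,l\}$. Put $a=\beta(h_p-h_j)$. If $j$ meets $p$, then $z$ moves by $a+g_j+\zeta_j$. If $l$ meets $p$, it moves by $v-a-g_l-\zeta_l$. Each meeting has probability $2/(n(n-1))$. By (4),

$$\begin{aligned}\tfrac12\big(\|z+a+g_j\|^2+\|z+v-a-g_l\|^2\big)&\ge\|z\|^2+\langle z,v+g_j-g_l\rangle+\tfrac12\|a+g_j\|^2\\&\ge\|z\|^2-\frac{\sigma^2}2+\frac{\|a\|^2}4-\frac{\sigma^4}{512}.\end{aligned}$$

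Apply Lemma 1 to both meetings. If either minimum in that lemma equals 50, the average of the two expectations is at least $25\ge q(z)+9$. Otherwise we use the last display. In both cases,

$$\mathbb E_k\big[q(z_{k+1})\,\big|\,p\text{ meets }j\text{ or }l\big]\ge q(z)+\tfrac15\big(\min\{\|a\|^2,1\}+\sigma^2\big).\tag{16}$$

If $j$ meets $l$, then $z$ moves by $2v+g_j-g_l+\zeta_j-\zeta_l$. Here $\|z+2v+g_j-g_l\|^2\ge\|z\|^2-\sigma^2$. Lemma 1 with $s=2\sigma^2$ shows that $q(z)$ does not decrease in expectation.

*Proof of (a).* An outsider is not a member of an intact pair, and it has $\|a\|>\beta\eta$. Summing (16) over $p$ shows that, for each intact pair,

$$\mathbb E_k[q(z_{k+1})-q(z_k)]\ge\frac4{5n}\Big(\beta^2\eta^2\phi_k+\frac{\sigma^2}2\Big)\ge\frac{2\beta^2\eta^2}{5n}(\phi_k+\gamma).$$

Before $\kappa$, at least half of the pairs are intact. The average of $q(z_k)$ over all pairs lies in $[0,225]$, so optional stopping gives (7).

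*Proof of (b).* Choose $\lambda>0$ so large that $\Lambda=\exp(\lambda\beta^2\eta^2/20)$ satisfies $(\Lambda-1)s>225\lambda+1$. Set $b(s)=e^{-225\lambda}/8$. Let $u_k\in[1,e^{225\lambda}]$ be the average of $e^{\lambda q(z_k)}$ over the pairs.

Every pair of agents counted by $V_k$ contains a held value farther than $\eta/2$ from $h_j$. So at least $nV_k/2-1$ agents $p\notin\{j,l\}$ have $\|a\|>\beta\eta/2$. By (16) and Jensen's inequality, a meeting with such an agent multiplies $e^{\lambda q(z)}$ in expectation by at least $\Lambda$. For the other agents $p$, and for the meeting of $j$ with $l$, the factor is at least 1.

While $B_k<b(s)$, the broken pairs contribute at most $3/8<u_k/2$ to $u_k$. Therefore

$$\mathbb E_k[u_{k+1}-u_k]\ge\frac{\Lambda-1}n\Big(V_k-\frac2n\Big)u_k.$$

A tick affects at most two pairs, so $|u_{k+1}-u_k|\le6e^{225\lambda}/n$. Thus $\log u_k$ has increments $O(1/n)$ and conditional drift at least $(\Lambda-1)V_k/n-O(n^{-2})$, with constants depending only on $\lambda$ and $\beta$.

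Apply the Azuma–Hoeffding inequality to its martingale part, stopped when $B_k\ge b(s)$. With high probability, every $k\le Tn$ with $B_k<b(s)$ satisfies

$$225\lambda\ge\log u_k-\log u_0\ge(\Lambda-1)S_k-1.$$

This forces $S_k<s$, which is (8). ∎

**Lemma 4.** *In the setting of Lemma 3, suppose that $\|h_j(0)-o\|\le\eta$ for all $j\in\mathcal C$. Then $B_k=N_k+D_k$ for nonnegative adapted processes that satisfy $0\le D_{k+1}-D_k\le2/n$ and (9).*

**Proof.** Mark a member of $\mathcal C$ at its first trigger. Remove the mark permanently at the first later activation at which its partner is an outsider or $\|g_i+\zeta_i\|>\beta\eta$. Let $nN_k$ count the marked agents, and let $nD_k$ count the removed marks.

We claim that a marked agent has $\|h_i-o\|>2\eta$, and so is an outsider. After its first trigger, this distance exceeds $1-\eta$. Now consider consecutive held values $h,h'$ of a marked agent, separated by $m$ activations. Every partner in between had its held value within $2\eta$ of $o$. By (3),

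$$h'-o=(1-m\beta)(h-o)+r,\qquad\|r\|\le3m\beta\eta.$$

If $\|h-o\|\le1/2$, then $\|h'-o\|>1/2$, because $\|h'-h\|>1$. Otherwise put $t=|1-m\beta|$. By (5), $t\ge20\eta$, and so

$$\|h'-o\|\ge\frac t2-3\eta(1+t)\ge20\eta\Big(\frac12-3\eta\Big)-3\eta>2\eta.$$

This proves the claim, and hence $N_k\le\phi_k$.

If $B_k\le1/4$, at least $n/2$ members of $\mathcal C$ still hold their initial values. Each outsider forms two ordered pairs with each of them, so $V_k\ge\phi_k$.

Finally, a marked agent is active with probability $2/n$. Its partner is an outsider with probability at most $2\phi_k$. By (4) and Markov's inequality, $\mathbb P(\|g_i+\zeta_i\|>\beta\eta)\le2\gamma$. These bounds give the second part of (9). ∎

**Lemma 5.** *In the setting of Theorem 3, $\rho_{\lfloor nT/(2\beta)\rfloor}/\beta\to\mathbb EQ(T)/T$ for every $T>0$.*

**Proof.** Translate the common initial point to 0. Let each tick last $2\beta/n$, and regard $x_i$ and $h_i$ as right-continuous step functions on $[0,T]$. Each agent is active with probability $2/n$ and has a uniformly chosen partner. Also $\zeta_i\sim\mathcal N(0,\nu\beta I_d)$, and $\|g_i\|=o(\beta)$ by (4). Constants below depend only on $d,\nu,T$.

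*Moment bounds.* The update (3) can be written as

$$x_i^+=(1-\beta)x_i+\beta(x_j+e_i-e_j+g_i/\beta)+\zeta_i.$$

We use convexity and the bound $\mathbb E\|u+\zeta_i\|^4\le\|u\|^4+C\beta(1+\|u\|^4)$. They show that $1+\max_i\mathbb E\|x_i\|^4$ grows by a factor of at most $1+C\beta/n$ per tick. Hence $\mathbb E\|h_i(t)\|^4\le C$.

Each trigger removes more than 1 from $\|e_i\|^2$. The number $Q_i$ of triggers of agent $i$ is therefore at most the sum, over all ticks, of

$$2\langle e_i,x_i^+-x_i\rangle+\|x_i^+-x_i\|^2.$$

There are $O(n/\beta)$ terms. Each has second moment $O(\beta/n)$, and its conditional mean has $L^2$ norm $O(\beta/n)$. Splitting the sum into its predictable and martingale parts gives $\mathbb EQ_i^2\le C$.

*The driving path.* Let $m_i$ be the average of $h_j$ over $j\in\mathcal N_i$, and let $\ell_i(t)$ count the activations of $i$. Realize the $\ell$-th noise of agent $i$ as $\sqrt\nu\,(W_i(\ell\beta)-W_i((\ell-1)\beta))$, where the $W_i$ are independent Brownian motions, independent of the activations.

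The accumulated fusion terms have compensator $\int(m_i-h_i)\,dt$, and $\beta\ell_i(t)$ has compensator $t$, up to one tick. Both martingale parts have variance $O(\beta)$. Doob's inequality gives

$$y_i(t):=x_i(t)+\int_0^th_i\,ds=\sqrt\nu\,W_i(t)+\int_0^tm_i\,ds+o(1).\tag{17}$$

The supremum of the error over $[0,T]$ tends to zero in probability, with bounds that do not depend on $i$.

*Continuity of the trigger.* For a continuous path $y$ with $y(0)=0$, put $t_0=0$, $h^0=0$ and

$$e^m(t)=y(t)-y(t_m)-(t-t_m)h^m.$$

Let $t_{m+1}$ be the first time after $t_m$ at which $\|e^m\|=1$, and set $h^{m+1}=h^m+e^m(t_{m+1})$. Define $\Phi_t(y)=h^m$ on $[t_m,t_{m+1})$. Gronwall's inequality gives

$$\sup_{t\le T}\|\Phi_t(y)\|\le e^T\Big(1+\sup_{t\le T}\|y(t)\|\Big),\tag{18}$$

so the times $t_m$ do not accumulate. For $y=\sqrt\nu W$, whose law we denote by $\mathbb W$, this construction gives the held value in (14).

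Call $y$ *regular* if no $t_m$ equals $T$ and, whenever $t_{m+1}<T$, the norm $\|e^m\|$ exceeds 1 at times arbitrarily soon after $t_{m+1}$. Brownian motion with constant drift leaves a closed ball immediately from its boundary, and its exit time has no atoms. By the strong Markov property, $\mathbb W$-almost every path is regular.

The held values of agent $i$ arise from $y_i$ by the same recursion, with the test $\|e^m\|>1$. If $y_i$ converges uniformly to a regular $y$, then the trigger times, the held values and the number of triggers converge. This follows by induction on $m$: for each small $\varepsilon>0$, the limiting error norm stays below 1 by a positive margin up to $t_{m+1}-\varepsilon$, and it exceeds 1 before $t_{m+1}+\varepsilon$.

*The neighborhood averages vanish.* We use a relative entropy argument, an idea familiar from propagation of chaos [15]. It rests on Föllmer's bound (see [16]): if $W$ is a Brownian motion for a filtration and $a$ is progressively measurable, then the law of $\sqrt\nu W+\int a\,ds$ on $[0,t]$ has relative entropy at most $\frac1{2\nu}\mathbb E\int_0^t\|a\|^2ds$ with respect to the law of $\sqrt\nu W$.

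Define the bounded nondecreasing function

$$A(t)=\limsup\ \max_i\int_0^t\mathbb E\|m_i(s)\|^2ds,$$

where the limit superior is along the sequence of networks. Fix $L$, and choose a set $J$ of $L$ agents in each network. Let $\Omega$ be the event that $\beta\ell_j(t)\le t+\beta^{1/4}$ for all $j\in J$ and $t\le T$. Its probability tends to one.

Use the filtration of $(W_j)_{j\in J}$, enlarged at time 0 by all activations and all other Brownian motions. In this filtration the delayed drifts $\mathbf 1_\Omega\,m_j(s-\beta^{1/4})$ are progressively measurable, where $m_j=0$ at negative times. Substituting them in (17) changes the right side by $o(1)$.

Sets of bounded relative entropy are tight, and relative entropy is lower semicontinuous. Hence $(y_j)_{j\in J}$ has subsequential limits in law, and every such limit $Y$ satisfies

$$\mathrm{KL}\big(\mathrm{Law}(Y|_{[0,s]})\,\big\|\,\mathbb W^{\otimes L}|_{[0,s]}\big)\le\frac{L\,A(s)}{2\nu},\qquad s\le T.\tag{19}$$

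In particular, each $Y_j$ is almost surely regular.

Put $\bar\Phi_s=L^{-1}\sum_j\Phi_s(Y_j)$. Under $\mathbb W^{\otimes L}$ the summands are independent. They are centered because $\Phi(-y)=-\Phi(y)$, and uniformly sub-Gaussian by (18). Thus $\exp(cL\|\bar\Phi_s\|^2)$ has mean at most 2 under $\mathbb W^{\otimes L}$, for some $c>0$ independent of $L$ and $s$. The entropy inequality $\int f\,d\mu\le\mathrm{KL}(\mu\|\mu_0)+\log\int e^fd\mu_0$ and (19) give

$$\mathbb E\|\bar\Phi_s\|^2\le C\,A(s)+C/L.\tag{20}$$

Fix $t$, and choose agents $i$ and a subsequence that attain $A(t)$. The vector $m_i$ is the average of $L^{-1}\sum_{j\in J}h_j$ over the $L$-element subsets $J$ of $\mathcal N_i$. By Jensen's inequality, one such subset satisfies

$$\int_0^t\mathbb E\|m_i\|^2ds\le\int_0^t\mathbb E\Big\|\frac1L\sum_{j\in J}h_j\Big\|^2ds.$$

We pass to a further subsequence, using Skorokhod's representation, the continuity of the trigger and the fourth-moment bound. Then (20) yields

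$$A(t)\le C\int_0^tA(s)\,ds+C/L.$$

Letting $L\to\infty$ and applying Gronwall's inequality gives $A\equiv0$.

By (19) with $L=1$, the path $y_i$ of any chosen agent converges in law to $\sqrt\nu W$. So $Q_i$ converges in law to $Q(T)$, and the bound $\mathbb EQ_i^2\le C$ gives convergence of the means. The choice of agents was arbitrary, so this convergence is uniform in $i$. With $K=\lfloor nT/(2\beta)\rfloor$,

$$\frac{\rho_K}\beta=\frac1{2K\beta}\sum_{i=1}^n\mathbb EQ_i\longrightarrow\frac{\mathbb EQ(T)}T.\qquad∎$$
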